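\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\begin{document}

\title{Multi-agent coordination using one-way nearest-neighbor rules:
sharp series tests for the Vicsek model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Wang (2004) proved that the $n$ agents of the linearized Vicsek model
reach a common heading if their undirected neighbor-graphs are finally
jointly connected. This was later extended to directed graphs in which a
group can be heard only a bounded number of times without listening back.
We let this number, $Q(t)$, be unbounded and determine how fast it may grow.
Put $M=\lceil n/2\rceil!$ and suppose that the graphs, with directions
ignored, are jointly connected over each of the intervals $[t_k,t_{k+1})$.
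Coordination is reached if $\sum_kM^{-Q(t_k)}=\infty$. It is also reached,
however long the intervals are, if the links have length at most a
nondecreasing $r(t)=o(t)$, with $r\ge1$ and $\sum_tM^{-Q(t)}/r(t)=\infty$.
For $n\ge3$ both tests are sharp, the second when $r(t)\ge\log t$: any
nondecreasing bounds that make the series converge admit a system in which
no heading converges.
\end{abstract}

\section{Introduction}
How moving agents agree on a direction without a coordinator is a question
shared by physics, biology and control theory. In the model of Vicsek
\emph{et al.} \cite{Vic}, as linearized by Jadbabaie, Lin and Morse
\cite{JLM}, $n$ agents travel in the plane at a common speed. Each
repeatedly replaces its heading by the mean of its own and its neighbors'
headings.

Li and Wang \cite{LW} proved that the headings tend to a common limit if
the neighbor-graphs are undirected and \emph{finally jointly connected},
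meaning that the edges occurring infinitely often form a connected graph;
see also \cite{Mor,Lor05,BHOT}. No bound on the waiting time for an edge is
needed. For directed graphs the statement is false \cite{Mor,BHOT}, and
much later work asks how much reciprocity it requires. It is enough that
links are answered within a bounded time \cite{BHOT}, or that every cut is
balanced at every step \cite{HT,TN}. The most general condition of this
kind known to us is the \emph{approximate reciprocity} of Parasnis,
Franceschetti and Touri \cite{PFT}. For self-weights bounded below, it
characterizes the class $\mathcal P^*$ of Touri and Nedi\'c \cite{TN}.

Let $Q(t)$ be the largest number of times, before time $t$, that a group of
agents has been heard by outsiders without listening to any of them in
between. For the Vicsek rule, approximate reciprocity says exactly that $Q$
is bounded. Two earlier results allow related quantities to be unbounded.
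Lorenz \cite{Lor11} lets the lengths of the communication intervals grow
slowly. Martin and Girard \cite{MG} give a series test in continuous time
in which the ratio of the two flows across a cut may grow slowly; the two
flows must, however, be present at the same instants.

This paper determines the admissible growth of $Q$. Let
$M=\lceil n/2\rceil!$, and suppose that the graphs, with directions
ignored, are jointly connected over each interval $[t_k,t_{k+1})$. We prove
that coordination is reached if
\[
\sum_kM^{-Q(t_k)}=\infty .
\]
The theorem of \cite{LW} is the case $Q\equiv0$. We then take account of
the motion of the agents, which \cite{JLM,LW} set aside. If links have
length at most a nondecreasing $r(t)=o(t)$, with $r\ge1$, it suffices that
\[
\sum_t\frac{M^{-Q(t)}}{r(t)}=\infty ,
\]
and the times $t_k$ no longer matter. For $n\ge3$ neither series can be
improved, the second as long as $r(t)\ge\log t$. For example, with range
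$t^\alpha$, $0<\alpha<1$, the bound $Q(t)\le c\log t$ guarantees
coordination if and only if $c\le(1-\alpha)/\log M$.

Section 2 describes the model. Section 3 proves the two tests, without and
with a leader, and Section 4 shows that the leaderless tests are sharp.
The last section discusses what remains open.

\section{The Vicsek model and the one-way nearest-neighbor rule}
Let $V=\{1,\dots,n\}$, $n\ge2$. A \emph{switching signal} $\sigma$ assigns
to each $t\in\mathbb N$ a loopless directed graph $\sigma(t)$ on $V$. If
$(i,j)$ is an arc of $\sigma(t)$, we write $j\in\mathcal N_i(t)$ and say
that $i$ \emph{listens to} $j$ at step $t$. Fix a speed $v>0$ and put
$F(\theta)=v(\cos\theta,\sin\theta)$.

\begin{defi}[Vicsek model]{\rm
In the Vicsek model $(V,\sigma)$, the headings $\theta_i(t)\in[0,2\pi)$ and
positions $p_i(t)\in\mathbb R^2$ obey
\begin{align}
\theta_i(t+1)&=\frac{\theta_i(t)+\sum_{j\in\mathcal N_i(t)}\theta_j(t)}
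{1+|\mathcal N_i(t)|},\label{eq:rule}\\
p_i(t+1)&=p_i(t)+F(\theta_i(t)).
\end{align}
Let $r:\mathbb N\to[1,\infty)$ be nondecreasing. A trajectory has
\emph{range at most $r$} if $|p_i(t)-p_j(t)|\le r(t)$ whenever
$j\in\mathcal N_i(t)$.}
\end{defi}

As in \cite{JLM,LW}, headings are averaged as real numbers. Our arguments
concern one trajectory at a time, so the signal may also be generated by
the state, for instance through fields of view.

\begin{defi}[One-way run]{\rm
A \emph{run} is a pair $(S,J)$, where $S\subseteq V$ and $J$ is an interval
of steps during which no agent of $S$ listens to an agent outside $S$. A
step of $J$ is \emph{counted} if at that step some agent outside $S$
listens to an agent of $S$. The \emph{size} of the run is the number of
counted steps. We write $Q(t)$ for the largest size of a run with
$J\subseteq[0,t)$.}
\end{defi}

\begin{remark}{\rm
If every $\sigma(t)$ is undirected, or has all its arcs on directed cycles,
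then $Q\equiv0$. Approximate reciprocity \cite{PFT} requires that, on every
time interval, the total weight crossing a cut in one direction be at most
a constant times the total weight in the other, plus a constant. The
positive weights in \eqref{eq:rule} lie in $[1/n,1]$, so this implies that
$Q$ is bounded. Conversely, let $Q\le q$. If an interval has $l$ steps with
arcs leaving $S$, it has at most $l+(l+1)q$ steps with arcs entering $S$,
which gives approximate reciprocity.}
\end{remark}

\section{Two sufficient conditions for multi-agent coordination}
\subsection{Notations and preliminaries}
A directed graph is called \emph{connected} if it is connected when
directions are ignored. The graph $\sigma(\infty)$ consists of the arcs
that occur infinitely often. A \emph{linking sequence} is a sequence of
times $t_0<t_1<\cdots$ such that the union of the graphs $\sigma(t)$,
$t_k\le t<t_{k+1}$, is connected for every $k$. Such a sequence exists if
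and only if $\sigma(\infty)$ is connected.

Throughout, $m=\lceil n/2\rceil$ and $M=m!$. The letter $C$ denotes
positive constants depending only on $n$. Put
\[
\delta(t)=\max_i\theta_i(t)-\min_i\theta_i(t),\qquad
\lambda(t)=\max_{(i,j)\in\sigma(t)}|\theta_i(t)-\theta_j(t)|,
\]
with $\lambda(t)=0$ if there are no arcs.

\begin{lemma}\label{lem:basic}
{\rm(1)} The least heading is nondecreasing, the greatest is nonincreasing,
and $|\theta_i(t+1)-\theta_i(t)|\le\lambda(t)$. In particular, the headings
have a common limit if and only if $\delta(t)\to0$.\\
{\rm(2)} Suppose that at time $t$ the agents form two groups, with headings
$\le\alpha$ and $\ge\beta$ respectively, where $\alpha<\beta$. These bounds
persist up to and including the first time $s\ge t$ at which an arc joins
the groups.
\end{lemma}
\begin{proof}
A new heading lies in the convex hull of the old headings of the agent and
of those it listens to. Both parts follow.
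\end{proof}

\subsection{Leaderless coordination}
\begin{thm}\label{thm:main}
Consider a trajectory of a Vicsek model $(V,\sigma)$ with $\sigma(\infty)$
connected. Suppose that one of the following holds.\\
{\rm(a)} Some linking sequence satisfies $\sum_kM^{-Q(t_k)}=\infty$.\\
{\rm(b)} The range is at most $r$, where $r(t)=o(t)$ and
$\sum_tM^{-Q(t)}/r(t)=\infty$.\\
Then there is a number $\theta_{ss}$ such that
$\lim_{t\to\infty}\theta_i(t)=\theta_{ss}$ for all $i$.
\end{thm}

The proof rests on four lemmas. The first three bound sums of $\lambda$,
which are a form of Chazelle's $1$-energy \cite{Cha11}. Partial sums of the
sorted values were used for balanced systems in \cite{HT}. The device of
working from both ends of the order is used for undirected graphs in
\cite{CK}. The step that handles one-way runs is Lemma~\ref{lem:down}.

At time $s$, rank the agents by heading, breaking ties by label. Let
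$y_1(s)\le\dots\le y_n(s)$ be the sorted headings. For $1\le k<n$, let
$L_k(s)$ be the set of the $k$ lowest agents, and put
\[
g_k=y_{k+1}-y_k,\qquad Y_k=y_1+\dots+y_k.
\]
Set $u_k(s)=g_k(s)$ if an agent of $L_k(s)$ listens to an agent outside it,
and $u_k(s)=0$ otherwise. Set $d_k(s)=g_k(s)$ if an agent outside $L_k(s)$
listens to an agent in it, and $d_k(s)=0$ otherwise. For $k\le n$ put
$e_k=\sum_{l<k}d_l$. An arc crosses every cut between the ranks of its two
ends. Hence
\begin{gather}
\lambda\le\sum_{k<n}(u_k+d_k),\label{eq:cuts}\\
\theta_j\ge\min(\theta_i,y_k)-e_k\qquad
\text{for all }j\in\mathcal N_i\cup\{i\}.\label{eq:nb}
\end{gather}

\begin{lemma}\label{lem:up}
$Y_k(s+1)-Y_k(s)\ge u_k(s)/n-k\,e_k(s)$.
\end{lemma}
\begin{proof}
By \eqref{eq:nb}, every agent satisfies
\[
\theta_i(s+1)\ge\min(\theta_i(s),y_k(s))-e_k(s).
\]
If $\mathcal N_i(s)\cup\{i\}\not\subseteq L_k(s)$, one of the averaged
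headings is at least $y_{k+1}(s)$, and we may add $g_k(s)/n$ to the right
side. When $u_k(s)>0$, the set $L_k(s+1)$ contains such an agent: either it
equals $L_k(s)$, or it contains an agent outside $L_k(s)$. Now sum over
$i\in L_k(s+1)$. The sum of $\min(\theta_i(s),y_k(s))$ over any $k$ agents
is at least $Y_k(s)$, and the lemma follows.
\end{proof}

Given an interval of steps $[a,b)$, write $U_k,D_k,E_k$ for the sums of
$u_k,d_k,e_k$ over it.

\begin{lemma}\label{lem:down}
If every run within $[a,b)$ has size at most $q$, then
\[
D_k\le3(k+1)^q(U_k+nE_k)+q\,\delta(a).
\]
\end{lemma}
\begin{proof}
Call step $s$ a \emph{break} if $g_k(s)\le u_k(s)+(k+1)e_k(s)$. The breaks
contribute at most $U_k+nE_k$ to $D_k$.

Suppose $s$ is not a break. Then $g_k(s)>0$ and $u_k(s)=0$. So no agent of
$L_k(s)$ listens outside it, and the new headings of these agents are at
most $y_k(s)$. An agent $i\notin L_k(s)$ puts total weight at most
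$k/(k+1)$ on $L_k(s)$. By \eqref{eq:nb},
\[
\theta_i(s+1)\ge y_k(s)+\frac{g_k(s)}{k+1}-e_k(s)>y_k(s).
\]
If $d_k(s)=0$, we even have $\theta_i(s+1)\ge y_{k+1}(s)$. Therefore
$L_k(s+1)=L_k(s)$ and
\begin{equation}\label{eq:gap}
g_k(s)\le\begin{cases}
g_k(s+1)&\text{if }d_k(s)=0,\\
(k+1)\bigl(g_k(s+1)+e_k(s)\bigr)&\text{if }d_k(s)>0.
\end{cases}
\end{equation}

Let $J=[a',b')$ be a maximal subinterval of $[a,b)$ without breaks. The set
$L_k$ is constant on $J$, and $(L_k,J)$ is a run. So $d_k>0$ at no more
than $q$ steps of $J$. If $b'=b$, these steps contribute at most
$q\,\delta(a)$. Otherwise $b'$ is a break. Applying \eqref{eq:gap}
backwards from $b'$, we see that the $j$-th last of these steps has
\[
d_k\le(k+1)^j\Bigl(g_k(b')+\sum_{s\in J}e_k(s)\Bigr).
\]
Summing over $j\le q$ shows that $J$ contributes at most
\[
2(k+1)^q\Bigl(u_k(b')+n\sum_{s=a'}^{b'}e_k(s)\Bigr).
\]
The intervals $[a',b']$ are disjoint, so adding all contributions gives the
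lemma.
\end{proof}

\begin{lemma}\label{lem:energy}
For every switching signal,
\[
\sum_{s=0}^\infty\lambda(s)\,M^{-Q(s+1)}\le C\,\delta(0).
\]
\end{lemma}
\begin{proof}
Take $[a,b)$ and $q$ as in Lemma~\ref{lem:down}, and put
\[
\Delta=\delta(a)-\delta(b),\qquad X=\Delta+(q+1)2^{-q}\delta(a).
\]
Summing Lemma~\ref{lem:up} over the interval gives
\[
U_1\le n\Delta,\qquad U_k\le n^2(\delta(a)+E_k).
\]
Since $E_1=0$ and $E_{k+1}=E_k+D_k$, Lemma~\ref{lem:down} now yields
\[
\delta(a)+E_2\le3n\,2^qX,\qquad
\delta(a)+E_{k+1}\le C(k+1)^q(\delta(a)+E_k)\quad(k\ge2).
\]
By induction, $\delta(a)+E_k\le C(k!)^qX$ for $2\le k\le n$. Consequently
\begin{equation}\label{eq:UD}
U_k\le C(k!)^qX,\qquad D_k\le C((k+1)!)^qX\qquad(1\le k<n).
\end{equation}
So $CM^qX$ bounds $U_k$ for $k\le m$ and $D_k$ for $k\le m-1$. Replacing
$\theta$ by $-\theta$ exchanges $u_k$ with $d_{n-k}$. The same bound
therefore holds for $D_k$ when $k\ge n-m$, and for $U_k$ when $k\ge n-m+1$.
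As $n-m\le m$, every $k$ is covered, and \eqref{eq:cuts} gives
\begin{equation}\label{eq:local}
M^{-q}\sum_{s=a}^{b-1}\lambda(s)\le
C\bigl(\delta(a)-\delta(b)+(q+1)2^{-q}\delta(0)\bigr).
\end{equation}

For each $q$, the steps $s$ with $Q(s+1)=q$ form an interval in which all
runs have size at most $q$. Apply \eqref{eq:local} to this interval,
passing to the limit if it is infinite, and sum over $q$. The differences
of $\delta$ telescope, and $\sum_q(q+1)2^{-q}=4$.
\end{proof}

The last lemma says that a moving group must keep turning if it is neither
to agree nor to break up. The idea of following a heading as it passes from
agent to agent, in order to show that groups separate for good, comes from
Chazelle's analysis of undirected flocks \cite{Cha14}.

\begin{lemma}\label{lem:move}
Suppose $\sigma(\infty)$ is connected, the range is at most $r$ with
$r(t)=o(t)$, and $\delta_\infty=\lim_t\delta(t)>0$. Then there are
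$\epsilon,c>0$ such that, for all large $t$,
\[
\sum_{\epsilon t\le s<t}\lambda(s)\ge\frac{c\,t}{r(t)}.
\]
\end{lemma}
\begin{proof}
Let $I$ be the interval spanned by the initial headings and $\mu$ its
midpoint. Put
\[
\eta=\frac{\delta_\infty}{4n},\qquad
\kappa=2v\cos\frac{\delta(0)}4\,
\min\Bigl(\sin\frac\eta2,\ \sin\frac{\delta(0)}2\Bigr).
\]
Since $\delta(0)<2\pi$, we have $0<\kappa\le2v$. Take
$\epsilon=\kappa/(16v)$ and $c=\kappa\eta/(8(n+4v))$. Let $t$ be large,
write $\Lambda$ for the sum in the statement, and suppose
$\Lambda<ct/r(t)$.

There is an $\omega\in I$ such that at time $t$ the agents form two
nonempty groups, with headings $\ge\omega+2\eta$ and $\le\omega-2\eta$. Let
$w$ be the unit vector with angle $(\omega+\mu+\pi)/2$. Then
\[
\langle F(\theta)-F(\omega),w\rangle
=2v\cos\frac{\theta-\mu}2\,\sin\frac{\theta-\omega}2 .
\]
Define $\xi_i(s)=\langle p_i(s)-sF(\omega),w\rangle$. In one step $\xi_i$
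changes by at most $2v$. It rises by at least $\kappa$ if
$\theta_i(s)\ge\omega+\eta$, and falls by at least $\kappa$ if
$\theta_i(s)\le\omega-\eta$. For $s\le t$, put
\[
H(s)=\{i:\theta_i(s)\ge\omega+2\eta\}\ne\emptyset,\qquad
P(s)=\min_{i\in H(s)}\xi_i(s)-\kappa s.
\]
An agent of $H(s+1)$ either belongs to $H(s)$ or listens to a member of it.
Hence
\begin{equation}\label{eq:one}
P(s+1)\ge P(s)-r(t)-4v\qquad(s<t).
\end{equation}
We claim also that, for $a\le b\le t$,
\begin{equation}\label{eq:quiet}
P(b)\ge P(a)-(n-1)r(t)\qquad\text{if }\sum_{a\le s<b}\lambda(s)\le\eta .
\end{equation}
Indeed, an agent that belongs to $H(s)$ for some $s\in[a,b]$ has heading at
least $\omega+\eta$ throughout $[a,b]$. Its value of $\xi_i(s)-\kappa s$ is
thus nondecreasing there. List those of these agents that are not in $H(a)$
in order of first entry into $H$; there are at most $n-1$. When one of them
enters, it listens to a member of $H$ that is in $H(a)$ or earlier in the
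list. By induction, the $l$-th agent in the list has
$\xi_i(s)-\kappa s\ge P(a)-l\,r(t)$ from its entry until time $b$. This
proves \eqref{eq:quiet}.

Cut $[\lceil\epsilon t\rceil,t)$ into pieces, ending a piece with the first
step that takes its sum of $\lambda$ above $\eta$. There are at most
$\Lambda/\eta+1$ pieces. By \eqref{eq:one} and \eqref{eq:quiet}, $P$ falls
by at most $(n+4v)r(t)$ on each. Also $P(s)\ge-\max_i|p_i(0)|-4vs$ for
every $s\le t$. So, for large $t$,
\[
P(t)\ge-\max_i|p_i(0)|-4v\lceil\epsilon t\rceil
-\Bigl(\frac\Lambda\eta+1\Bigr)(n+4v)r(t)\ge-\frac{\kappa t}2 .
\]
Thus $\xi_i(t)\ge\kappa t/2$ on the upper group. Symmetrically,
$\xi_j(t)\le-\kappa t/2$ on the lower group.

Since $\sigma(\infty)$ is connected, there is a first step $s\ge t$ with an
arc between the groups. By Lemma~\ref{lem:basic}(2), its length is at least
$\kappa t+2\kappa(s-t)\ge\kappa s$. For large $t$ this contradicts
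$r(s)=o(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\delta_\infty=\lim_t\delta(t)>0$.

(a) At time $t_k$, two consecutive headings differ by at least
$\delta_\infty/n$. An arc joins the two sides of this gap at some step of
$[t_k,t_{k+1})$. At the first such step $s$ we have
$\lambda(s)\ge\delta_\infty/n$ and $Q(s+1)\le Q(t_{k+1})$.
Lemma~\ref{lem:energy} then gives $\sum_kM^{-Q(t_{k+1})}<\infty$, contrary
to (a).

(b) By Lemma~\ref{lem:move}, for all large $j$,
\[
c\,\frac{2^jM^{-Q(2^j)}}{r(2^j)}\le
\sum_{\epsilon2^j\le s<2^j}\lambda(s)M^{-Q(s+1)} .
\]
Each $s$ lies in a bounded number of these windows. By
Lemma~\ref{lem:energy}, the left sides are summable. Since $M^{-Q(t)}/r(t)$
is nonincreasing, Cauchy's condensation test gives
$\sum_tM^{-Q(t)}/r(t)<\infty$, contrary to (b).
\end{proof}

\begin{remark}{\rm
Under (b), every heading converges even if $\sigma(\infty)$ is
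disconnected. After some time its components evolve separately. A run of a
component is then a run of the whole system, and the constant $M$ of a
component is no larger. So the theorem applies to each component.}
\end{remark}

\subsection{Leader-following coordination}
\begin{defi}{\rm
A \emph{leader-following Vicsek model} is given by a switching signal on
$V^+=\{0,1,\dots,n\}$. Agents $1,\dots,n$ obey \eqref{eq:rule}. Agent $0$
moves with a fixed heading $\theta_0\in[0,2\pi)$, whatever arcs leave it.
Runs, range and connectivity refer to all arcs on $V^+$.}
\end{defi}

The undirected leader-following model of \cite{JLM,LW} has $Q\equiv0$.

\begin{thm}\label{thm:leader}
Consider a trajectory of a leader-following Vicsek model with
$\sigma(\infty)$ connected. If {\rm(a)} or {\rm(b)} holds with $M$ replaced
by $(n+1)!$, then $\theta_i(t)\to\theta_0$ for all $i$.
\end{thm}
\begin{proof}
Put $x_i=\min(\theta_i,\theta_0)$ for $i\in V^+$. Each $x_i(s+1)$ is at
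least the mean of $x_j(s)$ over $\mathcal N_i(s)\cup\{i\}$. For a follower
this is concavity, and for the leader it holds because
$x_j\le\theta_0$. In particular, the spread of $x$ is nonincreasing.

The proofs of Lemmas~\ref{lem:up} and \ref{lem:down} use only this lower
bound and one upper bound: the maximum over $L_k$ does not increase when
$g_k>0$ and no arc leaves $L_k$. This too holds for $x$, because such an
$L_k$ consists of followers with $x_i=\theta_i$. Hence \eqref{eq:UD} holds
for $x$, with $1\le k\le n$. It holds likewise for
$x_i'=-\max(\theta_i,\theta_0)$.

Since $|\theta_i-\theta_j|\le|x_i-x_j|+|x_i'-x_j'|$, summing over $q$ as
before gives Lemma~\ref{lem:energy} with $(n+1)!$ in place of $M$. The rest
of the proof of Theorem~\ref{thm:main} uses the update rule only through
the convex hull property in Lemma~\ref{lem:basic}, which the leader also
has. So there is a common limit, and it must be $\theta_0$.
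\end{proof}

\section{Sharpness of the conditions}
\begin{thm}\label{thm:sharp}
Let $n\ge3$.\\
{\rm(a)} Let $\bar q_k$ be nondecreasing nonnegative integers with
$\sum_kM^{-\bar q_k}<\infty$. There is a trajectory in which no heading
converges, although a linking sequence satisfies $Q(t_k)\le\bar q_k$ for
all $k$.\\
{\rm(b)} Let $r\ge1$ be nondecreasing, with $\log t\le r(t)\le t$ for large
$t$. Let $\bar q(t)$ be nondecreasing nonnegative integers with
$\sum_tM^{-\bar q(t)}/r(t)<\infty$. There is a trajectory with range at
most $r$ and $Q\le\bar q$ in which no heading converges.\\
In both cases $\sigma(\infty)$ is strongly connected.
\end{thm}

The construction combines ever longer one-way listening, as in the
three-agent examples of \cite{Mor,BHOT}, with a rotation of roles like that
in \cite{OT}. Label the agents modulo $n$ and divide time into
\emph{phases} $k=0,1,\dots$ In phase $k$ the agents form two ordered rows,
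\[
\text{upper: }\Bigl\lfloor\frac k2\Bigr\rfloor\le i<
\Bigl\lfloor\frac{k+n}2\Bigr\rfloor,\qquad
\text{lower: }\Bigl\lfloor\frac{k+n}2\Bigr\rfloor\le i<
\Bigl\lfloor\frac k2\Bigr\rfloor+n .
\]
The first member of a row is its \emph{head}. A head that leaves its row
becomes the last member of the other row. A row is \emph{active} in a phase
at whose start it receives a member. Thus the lower row is active when $k$
is even, and the upper row when $k+n$ is even. An active row has $m$
members.

Phase $k$ has $\ell_k$ steps. During the first $q_k\le\ell_k$ of them, each
member of an active row listens to all earlier members of that row. There
are no other arcs. We take $q_k\ge1$ nondecreasing. The phases
$2nj,\dots,2n(j+1)-1$ form a \emph{cycle}. In each cycle every agent $i$
listens to $i-1$, so the union of the graphs is strongly connected.

Initially, the members of the two rows of ``phase $-1$'' have headings
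$\pi+\delta_0$ (upper) and $\pi$ (lower), where $0<\delta_0<1$.

\begin{lemma}\label{lem:runs}
The counted steps of a run all lie in one phase. Hence $Q\le q_k$ up to the
end of phase $k$.
\end{lemma}
\begin{proof}
Suppose $(S,J)$ has a counted step in phase $k$, due to an active row $A$,
and another in a later phase. Then $S$ contains the head $i$ of $A$ and
misses some other member $j$ of $A$.

Let $n$ be odd. At the first step of phase $k+1$, agent $i$ listens to all
other members of the only active row $A'$. So $A'\subseteq S$, and phase
$k+1$ has no counted step. Thus $J$ contains the first step of phase $k+2$.
At that step the former head of $A'$ listens to $j$, a contradiction.

Let $n$ be even, and let $A'$ be the other row of phase $k$, with head
$i'$. Phase $k+1$ has no arcs, so $J$ contains the first step of phase
$k+2$. At that step $i$ listens to all of the nonempty set
$A'\setminus\{i'\}$, which therefore lies in $S$. These agents listened to
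$i'$ at the counted step of phase $k$, so $i'\in S$. But $i'$ listens to
$j$ at the first step of phase $k+2$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:heads}
There is an $\epsilon_n>0$ such that, if $\sum_kM^{-q_k}\le\epsilon_n$, the
headings of the successive heads of each row have total variation at most
$\delta_0/3$. In that case no heading converges.
\end{lemma}
\begin{proof}
Let $f_j$, $1\le j<m$, be the difference between the $j$-th and $(j+1)$-st
headings of an active row. One listening step replaces $f_j$ by
\[
\frac1{j(j+1)}\sum_{l\le j}l\,f_l .
\]
This map is triangular, with distinct diagonal entries $1/(j+1)$. The
$(j,l)$ entry of its $q$-th power is therefore a fixed linear combination
of $(l+1)^{-q},\dots,(j+1)^{-q}$. So after $q$ listening steps,
\begin{equation}\label{eq:power}
|f_j^{\rm end}|\le C\sum_{l\le j}(l+1)^{-q}|f_l| .
\end{equation}

Fix a row. Let $f_j^\nu$ be the absolute differences at the start of its
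$\nu$-th active phase, $\nu\ge0$, and let $f_0^{\nu+1}$ be the absolute
change from the heading of its head to that of the next head. Between
active phases the row loses its first member and gains a last one. So, with
$q$ the parameter of the $\nu$-th active phase,
\[
f_j^{\nu+1}\le C\sum_{l=1}^{j+1}(l+1)^{-q}f_l^\nu\qquad(0\le j\le m-2).
\]
Moreover $f_{m-1}^\nu\le\delta_0$, and $f_j^0=0$ for $1\le j\le m-2$.

Unfolding this recursion bounds $\sum_\nu f_0^{\nu+1}$ by $\delta_0$ times
a sum over paths. A path starts at index $m-1$ in some active phase,
descends by at most one index per move, and stops on reaching $0$. Let $q$
be the parameter of its starting phase. As the $q_k$ are nondecreasing, a
move from index $l$ has weight at most $C(l+1)^{-q}$. Each of the indices
$m-1,\dots,1$ is left at least once, which contributes $M^{-q}$. Every
further move has weight at most $C2^{-q}$. The paths starting in this phase
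thus have total weight at most
\[
(Cm)^{m-1}M^{-q}\sum_{p\ge0}(Cm2^{-q})^p .
\]
A small $\epsilon_n$ forces $q_0$ to be large, so that the last series is
at most $2$. The total variation is then at most
$C\delta_0\sum_kM^{-q_k}\le\delta_0/3$.

Every agent is the head of each row infinitely often. Its heading is
therefore at least $\pi+2\delta_0/3$ infinitely often, and at most
$\pi+\delta_0/3$ infinitely often.
\end{proof}

\begin{lemma}\label{lem:range}
Suppose $\sum_kM^{-q_k}\le\epsilon_n$, with $\epsilon_n$ small enough.
Suppose also that the $\ell_k$ are nondecreasing powers of two, that
$(\ell_k,q_k)$ is constant on each cycle, and that all agents start at one
point. Then during phase $k$ all distances between agents are at most
$Cv\delta_0\ell_k$.
\end{lemma}
\begin{proof}
A \emph{stage} is a maximal sequence of cycles with the same parameters
$(\ell,q)$. Consider one stage, measure time from its start, and let $T$ be
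its length. Let $q'\le q$ be the parameter of the preceding stage, with
$q'=q$ for the first. Let $h$ be the sum of $|f_1^{\rm end}|$ over the
active rows of its phases, and put $h'=h+\delta_02^{-q'}$.

For the analysis, prolong the stage by two phases with the same parameters,
and set
\[
z_i(s)=\theta_{i+1}(s+2\ell)-\theta_i(s)\qquad(0\le s\le T).
\]
The graphs are invariant under $(i,s)\mapsto(i+1,s+2\ell)$. So $z$ obeys
\eqref{eq:rule}, and its maximum norm $\|z(s)\|$ is nonincreasing.

By \eqref{eq:power}, at time $0$ and at the end of each phase, every
heading is within $C\delta_02^{-q'}$ of that of the head of its row. The
same bound holds for each change of head. Hence
\begin{equation}\label{eq:ends}
\|z(0)\|\le Ch',\qquad\|\theta(T)-\theta(0)\|\le Ch'.
\end{equation}
At the head of an active row, $|z_i|$ equals $|f_1^{\rm end}|$ for that row
and phase. Every agent is in an active row in phase $2j$ or $2j+1$ of the
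stage. Applying \eqref{eq:power} to $z$, with $q$ large, we get
\[
\|z((2j+2)\ell)\|\le\tfrac12\|z(2j\ell)\|+h_j,
\]
where $h_j$ is the contribution of these two phases to $h$. It follows that
$\sum_{s<T}\|z(s)\|\le C\ell h'$.

The map $F$ is $v$-Lipschitz. So for $t\le T$, the change of $p_i-p_{i+1}$
over $[0,t]$ differs by at most $Cv\ell h'$ from
\[
\sum_{s<t}\bigl[F(\theta_{i+1}(s+2\ell))-F(\theta_{i+1}(s))\bigr]
=\sum_{s<2\ell}\bigl[F(\theta_{i+1}(t+s))-F(\theta_{i+1}(s))\bigr].
\]
The last sum has norm at most $2v\ell\delta_0$. For $t=T$ its norm is at
most $Cv\ell h'$, by \eqref{eq:ends} and because the graphs at steps $s$
and $T+s$ agree. Thus $p_i-p_{i+1}$ changes by at most $Cv\ell\delta_0$
within a stage, and by at most $Cv\ell h'$ over a whole stage.

It remains to sum $\ell h'$ over the stages before phase $k$. By
Lemma~\ref{lem:heads}, $\sum\ell h\le\ell_k\delta_0$. Among the stages with
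a given $\ell$, each value of $q'$ occurs at most twice. As the values of
$\ell$ are powers of two, $\sum\ell2^{-q'}\le8\ell_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Choose $k_0$ with $2n\sum_{k\ge k_0}M^{-\bar q_k}\le\epsilon_n$. Put
$t_k=k$ for $k\le k_0$, and let $\sigma(t)$ be an undirected star for
$t<k_0$. For $k\ge k_0$, let $[t_k,t_{k+1})$ be a cycle with
$\ell=q=\bar q_k$.

The averaging map of a star with $n\ge3$ is invertible. Indeed, a vector in
its kernel has some value $x$ at the center and $-x$ at each leaf, with
$(2-n)x=0$. The map also fixes constant vectors. For small $\delta_0$ we
can therefore choose initial headings near $\pi$ that give the required
headings at time $k_0$. Lemmas~\ref{lem:runs} and \ref{lem:heads} finish
the proof.

(b) Replace $\bar q(t)$ by $\min(\bar q(t),\lceil2\log_2(t+1)\rceil)$. The
series still converges, since $M\ge2$, and now $\bar q(t)\le4r(t)$ for
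large $t$. Use empty graphs until time $2^{j_0}$, with initial positions
chosen so that all agents meet at that time. Then start the cycles. A cycle
beginning at time $\tau$ has $q=\bar q(\tau)$, and its $\ell$ is the power
of two in $[4r(\tau),8r(\tau))$.

At most $2^j/r(2^j)+1\le2^{j+1}/r(2^j)$ cycles begin in $[2^j,2^{j+1})$.
Hence
\[
\sum_kM^{-q_k}\le4n\sum_{j\ge j_0}\frac{2^jM^{-\bar q(2^j)}}{r(2^j)},
\]
which by the condensation test is at most $\epsilon_n$ for large $j_0$. By
Lemmas~\ref{lem:runs} and \ref{lem:heads}, $Q\le\bar q$ and no heading
converges. By Lemma~\ref{lem:range}, an arc at step $t$ has length at most
$Cv\delta_0r(t)$. This is at most $r(t)$ if $\delta_0$ is small.
\end{proof}

\begin{remark}{\rm
The hypothesis $r(t)=o(t)$ in Theorem~\ref{thm:main}(b) cannot be weakened
to $r(t)=O(t)$, a bound that every trajectory satisfies. In the example for
(a), insert enough empty graphs between cycles that $M^{Q(t)}\le\log t$ for
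large $t$. Then $\sum_tM^{-Q(t)}/t=\infty$, yet no heading converges.}
\end{remark}

\section{Conclusions and further work}
Li and Wang showed that final joint connectivity leads to coordination when
all links are mutual, and later work extended this to one-way runs of
bounded size. We have shown that the runs may be unbounded, provided that
one of two series diverges. The first counts the intervals over which the
agents are linked. The second applies to sublinear ranges and counts
distance traveled in units of the range. For $n\ge3$ agents without a
leader, both series and their base $\lceil n/2\rceil!$ are optimal, the
second for $r(t)\ge\log t$.

This optimality concerns what nondecreasing bounds on $Q$ and $r$ can
guarantee. The tests are not necessary for an individual signal: a single
complete graph, for example, produces agreement at once. We make no claim
of optimality for ranges below $\log t$, or for the constant $(n+1)!$ in
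Theorem~\ref{thm:leader}. It would be interesting to find the exact test in
the presence of a leader. Another question is whether the examples of
Section 4 can be generated by a fixed geometric rule, such as a cone of
vision with growing radius.

\begin{thebibliography}{99}
\bibitem{BHOT} V. D. Blondel, J. M. Hendrickx, A. Olshevsky and J. N.
Tsitsiklis. Convergence in multiagent coordination, consensus, and
flocking. \emph{Proc. 44th IEEE Conf. Decision and Control}, 2005.
\bibitem{Cha11} B. Chazelle. The total $s$-energy of a multiagent system.
\emph{SIAM J. Control Optim.} 49, 2011.
\bibitem{Cha14} B. Chazelle. The convergence of bird flocking.
\emph{J. ACM} 61, 2014. arXiv:0905.4241.
\bibitem{CK} B. Chazelle and K. Karntikoon. The $s$-energy and its
applications. arXiv:2410.22341.
\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis. Convergence of
type-symmetric and cut-balanced consensus seeking systems.
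\emph{IEEE Trans. Automat. Control} 58, 2013.
\bibitem{JLM} A. Jadbabaie, J. Lin and A. S. Morse. Coordination of groups
of mobile autonomous agents using nearest neighbor rules.
\emph{IEEE Trans. Automat. Control} 48, 2003.
\bibitem{LW} S. Li and H. Wang. Multi-agent coordination using nearest
neighbor rules: revisiting the Vicsek model. arXiv:cs/0407021, 2004.
\bibitem{Lor05} J. Lorenz. A stabilization theorem for dynamics of
continuous opinions. \emph{Physica A} 355, 2005.
\bibitem{Lor11} J. Lorenz. Convergence to consensus in multiagent systems
and the lengths of intercommunication intervals. Preprint, 2011.
\bibitem{MG} S. Martin and A. Girard. Continuous-time consensus under
persistent connectivity and slow divergence of reciprocal interaction
weights. \emph{SIAM J. Control Optim.} 51, 2013.
\bibitem{Mor} L. Moreau. Stability of multiagent systems with
time-dependent communication links. \emph{IEEE Trans. Automat. Control} 50,
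2005.
\bibitem{OT} A. Olshevsky and J. N. Tsitsiklis. Degree fluctuations and the
convergence time of consensus algorithms. arXiv:1104.0454.
\bibitem{PFT} R. Parasnis, M. Franceschetti and B. Touri. Towards a
Perron--Frobenius theorem for strongly aperiodic stochastic chains.
arXiv:2204.00573.
\bibitem{TN} B. Touri and A. Nedi\'c. Product of random stochastic
matrices. \emph{IEEE Trans. Automat. Control} 59, 2014.
\bibitem{Vic} T. Vicsek, A. Czir\'ok, E. Ben-Jacob, I. Cohen and O.
Shochet. Novel type of phase transition in a system of self-driven
particles. \emph{Phys. Rev. Lett.} 75, 1995.
\end{thebibliography}
\end{document}
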